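\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\E}{\mathbb E}

\begin{document}

\noindent\textbf{\Large\textsc{Irregular states and a cube-root law for tuning heterogeneity in the exact mean-field theory of Gauss--Rice ring networks}}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}\textbf{Abstract}\end{center}
\begin{quote}
Balanced ring networks of Gauss--Rice neurons relate the diversity of tuning curves to cellular time constants. The existing theory treats recurrent spike trains as Poisson, an approximation that does not become exact at large in-degree. We remove it and study the exact stationary mean-field equations of the noiseless network, with exponential synaptic currents and any continuous, strictly positive connection kernel. We prove that a self-sustained irregular state, with ergodic voltage fluctuations and no spectral lines, exists for all time constants and every continuous profile of normalized distance to threshold. We then determine the peak rate, voltage variance and tuning heterogeneity of every irregular state, up to constants that depend only on the modulation depths of the kernel and the rate profile. When the synaptic and membrane time constants are well separated, the network generates an intermediate scaling range in which the voltage has Hurst exponent $2/3$ and spikes form clusters of dimension $1/3$. This reverses the predicted effect of fast synapses. At fixed mean rates and membrane time constant, tuning heterogeneity vanishes like $\tau_I^{1/3}\log^{4/3}(1/\tau_I)$ with the synaptic time constant $\tau_I$, whereas in the Poisson approximation it diverges. We also show that each irregular state determines a unique law of entire tuning curves.
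\end{quote}

\section*{Introduction}

Ring models describe how recurrent circuits shape selectivity for an angular feature \cite{benyishai}. Balanced networks explain how such circuits can fire irregularly, and at widely different rates, when the neurons are identical and the drive is constant \cite{vvs96}. Van Vreeswijk and Sompolinsky joined the two ideas and calculated the resulting diversity of tuning curves for binary neurons \cite{vvs05}.

Soltanipour, Treue and Wolf \cite{stw} recently carried this program to spiking neurons, building on \cite{shw}. They use the Gauss--Rice neuron, which fires at upward threshold crossings and has no reset \cite{tchum}. Their aim is an exact relation between cellular dynamics and tuning heterogeneity, on which circuit inference could be based. One step in their calculation is an approximation: the summed input is given the temporal correlations of a Poisson process. A sum of many independent spike trains, however, keeps the power spectrum of its summands \cite{lindner}. An exact theory must therefore determine the whole spike autocorrelation self-consistently.

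For integrate-and-fire networks this problem has been treated numerically \cite{lerchner,dummer} and by analytical approximations \cite{meegen}. A recent general theory of spike correlations takes the stationary state as an assumption \cite{wakhloo}. Self-generated fluctuations are well understood in rate networks, where the problem reduces to motion in a potential \cite{scs,kadmon}, and there are rigorous kinetic limits for noise-driven balanced networks \cite{maclaurin}. We know of no earlier proof that the exact stationary equations of a noiseless spiking network have an irregular solution.

Here we give such a proof for the Gauss--Rice ring, and we determine how the heterogeneity of any irregular solution depends on the time constants. The answer contains an anomalous exponent, whose origin can be seen heuristically. If voltage increments grow like $t^H$, threshold crossings recur with density $t^{-H}$, so spike counts have second moment of order $t^{2-H}$. Between the two time constants, the postsynaptic voltage integrates these counts. Self-consistency then requires $2H=2-H$, or $H=2/3$. The Poisson approximation has $H=1/2$.

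All results concern the stationary mean-field equations, with the limit of large in-degree taken first. We do not prove that finite networks converge to their solutions.

\section*{Results}

\subsection*{The Gauss--Rice ring with exact spike statistics}

We use the inhibitory network of \cite{stw}. Neurons at positions $\phi,\phi'$ are connected with probability $(K/N)\,w(\phi-\phi')$ and weight $-J_0/\sqrt K$. The kernel $w$ is continuous and strictly positive. This includes all von Mises kernels and the cosine kernels with $|p_c|<1/2$. We write $\langle\cdot\rangle$ for the ring average, $(Wf)(\phi)=\langle w(\phi-\cdot)f\rangle$, and $*$ for convolution on the real line.

A spike is emitted at each upward crossing of the threshold $\Psi_0$. It evokes a potential $g$ with
\[
|\hat g(\omega)|^2=\frac1{(1+\omega^2\tau_I^2)(1+\omega^2\tau_M^2)} .
\]
The autocorrelation of $g$ is $k=e_{\tau_I}*e_{\tau_M}$, where $e_\tau(t)=e^{-|t|/\tau}/(2\tau)$.

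\subsubsection*{Self-consistency equations}

Fix the stimulus. For $1\ll K\ll N$, the voltage of a randomly chosen neuron at $\phi$ is described by a stationary Gaussian process $V$ with mean $m(\phi)$ and covariance $C_\phi(t)$. Its spike train has mean rate $\nu(\phi)$ and uncentered autocorrelation measure
\[
M_\phi(dt)=\nu(\phi)\,[\delta_0(dt)+p_\phi(t)\,dt].
\]
Here $p_\phi(t)$ is the firing rate at lag $t$ from a typical spike. Summing over a Poisson number of independent presynaptic neurons gives
\begin{equation}\label{eq:state}
\boxed{\,C_\phi(t)=J_0^2\,W\big[(k*M)(t)\big](\phi).\,}
\end{equation}
A \emph{state} is a family of such processes with $C^1$ paths, continuous $m$ and positive $\nu$ that satisfies Eq.~\ref{eq:state}. The external drive that it balances is $\sqrt K J_0W\nu$.

For a full-rank kernel, such as the von Mises kernel, balance prescribes $\nu$ and leaves the residual mean $m$ free. For the cosine kernel, $m$ is restricted to two harmonics \cite{stw}. Our existence theorem treats $m$ as free. The other two theorems apply with or without that restriction.

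Define, at each position,
\[
R=\frac{C}{C(0)},\qquad D=1-R,\qquad \lambda=-R''(0),\qquad x=\frac{\Psi_0-m}{\sqrt{C(0)}} .
\]
Equation~\ref{eq:state} implies $0\le R\le1$. Rice's formula gives
\begin{equation}\label{eq:rice}
\nu=\frac{\sqrt\lambda}{2\pi}\,e^{-x^2/2}.
\end{equation}

We call a state \emph{irregular} if the spectral measure of $V$ has no atom at nonzero frequency. Then $V=m+h+\eta(t)$, where $h$ is frozen and $\eta$ is an independent ergodic process. Let $\sigma_V^2$ be the variance of $\eta$, and let $\varrho=\E h^2/C(0)$ be the frozen fraction of the variance. The time-averaged rate of a neuron is
\begin{equation}\label{eq:fi}
r=\nu_m\exp\Big[-\frac{(m+h-\Psi_0)^2}{2\sigma_V^2}\Big],\qquad
\nu_m=\frac1{2\pi}\sqrt{\frac{\lambda}{1-\varrho}} .
\end{equation}
A Gaussian integral gives its second moment $q=\E r^2$:
\begin{equation}\label{eq:q}
\frac q{\nu^2}=\frac1{\sqrt{1-\varrho^2}}\exp\Big[\frac{x^2\varrho}{1+\varrho}\Big].
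\end{equation}
By rotational symmetry, $q/\nu^2-1$ is the relative mean-square deviation of individual tuning curves from the population curve, at offset $\phi$ from the stimulus.

The Poisson approximation replaces $p_\phi(t)$ by the constant $q/\nu$. It yields the formulas of \cite{stw},
\begin{equation}\label{eq:poisson}
\nu_m=\frac1{2\pi\sqrt{\tau_I\tau_M}},\qquad \sigma_V^2=\frac{J_0^2\,W\nu}{2(\tau_I+\tau_M)} .
\end{equation}

\subsection*{Existence and scaling of irregular states}

Let $\tau_-$ and $\tau_+$ be the smaller and the larger of $\tau_I,\tau_M$, and put
\[
\tau_*=\tau_-^{1/3}\tau_+^{2/3}.
\]

\begin{theorem}\label{thm:exist}
Let $\tau_I,\tau_M,J_0>0$ and let $w$ be continuous and strictly positive.
\begin{enumerate}
\item[(a)] Every continuous function $x(\phi)$ is the normalized distance to threshold of an irregular state.
\item[(b)] There is $c>0$, depending only on $\max w/\min w$, such that every continuous $\nu^\circ>0$ with $\tau_*\max\nu^\circ\le c$ is the rate profile of an irregular state.
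\end{enumerate}
\end{theorem}

We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ when also $b\lesssim a$.

\begin{theorem}\label{thm:scale}
Consider any irregular state with $\max w/\min w\le\kappa$ and $\max\nu/\min\nu\le\kappa$. Set
\[
\bar\nu=\langle\nu\rangle,\qquad X=\log\Big(e+\frac1{\bar\nu\tau_*}\Big),\qquad
B=\max\Big\{1,\Big(\frac{\tau_+}{X\tau_-}\Big)^{1/3}\Big\}.
\]
With constants depending only on $\kappa$, we have $\bar\nu\tau_*\lesssim1$ and, at every position,
\begin{equation}\label{eq:main}
\boxed{\;\nu_m\asymp\frac1{\sqrt{B\tau_I\tau_M}},\qquad
\sigma_V^2\asymp\frac{BJ_0^2\bar\nu}{\tau_+},\qquad
\frac q{\nu^2}-1\asymp\frac{X\bar\nu\tau_+}{B}.\;}
\end{equation}
Moreover, there is $c=c(\kappa)>0$ such that for $\tau_-\le t\le c\tau_+/X$,
\begin{equation}\label{eq:fractal}
\boxed{\;D_\phi(t)\asymp X^{1/3}\Big(\frac t{\tau_+}\Big)^{4/3},\qquad
\frac{M_\phi([-t,t])}{\nu(\phi)}\asymp\Big(\frac t{\tau_-}\Big)^{1/3}.\;}
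\end{equation}
\end{theorem}

The last quantity is the expected number of spikes within time $t$ of a typical spike, so $B$ measures the size of a spike cluster. The bound $\bar\nu\tau_*\lesssim1$ shows that, for profiles of bounded modulation depth, the range in Theorem~\ref{thm:exist}(b) is optimal up to a constant. Equation~\ref{eq:poisson} has the correct order precisely when $B$ is bounded.

\begin{corollary}
Fix $w$, $\tau_M$ and a continuous profile $\nu>0$, and let $\tau_I\to0$. Irregular states with this profile exist for all small $\tau_I$, and all of them satisfy
\[
q/\nu^2-1\asymp\bar\nu\,\tau_I^{1/3}\tau_M^{2/3}\log^{4/3}(\tau_M/\tau_I)\longrightarrow0 .
\]
Along any family of solutions of the Poisson approximation, $q/\nu^2\to\infty$ at every position.
\end{corollary}

\begin{proof}
The first part follows from the two theorems. In the Poisson approximation,
\[
\frac{\varrho}{1-\varrho}=2(\tau_I+\tau_M)\frac{Wq}{W\nu}\ge2\tau_M\min\nu .
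\]
If $q/\nu^2$ stayed bounded along a sequence, Eq.~\ref{eq:q} would keep $\varrho$ away from $1$ and $x$ bounded. But then $\lambda=(1-\varrho)/(\tau_I\tau_M)\to\infty$, contradicting Eq.~\ref{eq:rice}.
\end{proof}

\subsubsection*{Normalization}

From now on $\tau_-=1$ and $\tau_+=T\ge1$, so $k=e_1*e_T$ and $k-T^2k''=e_1$. We normalize each voltage to mean zero and variance one, so that the threshold is $x$. Equation~\ref{eq:state} becomes
\begin{equation}\label{eq:norm}
R=A^{-1}W(k*M),\qquad A=W[(k*M)(0)] .
\end{equation}
A solution of Eq.~\ref{eq:norm} gives a state by setting $C(0)=J_0^2A$ and $m=\Psi_0-x\sqrt{C(0)}$.

We use two elementary facts. First, let
\begin{equation}\label{eq:pool}
P=\langle M\rangle/\bar\nu,\qquad Z=(k*P)(0),\qquad \bar R=k*P/Z .
\end{equation}
If $\max w/\min w\le\kappa$, the spectral measure of each $R_\phi$ lies between $\kappa^{-1}$ and $\kappa$ times that of $\bar R$. With bars denoting quantities derived from $\bar R$, this gives
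\begin{equation}\label{eq:compare}
D_\phi\asymp\bar D,\qquad\lambda_\phi\asymp\bar\lambda,\qquad\varrho_\phi\asymp\bar\varrho,\qquad1-\varrho_\phi\asymp1-\bar\varrho .
\end{equation}
Second, if a measure $M$ is both positive and positive definite, then
\begin{equation}\label{eq:mass}
M([t,t+s])\le2M([-s,s])\qquad\text{for all }t\text{ and }s>0,
\end{equation}
because its convolution with $(1-|\cdot|/s)_+$ is largest at zero. In particular, each $R_\phi''$ is Lipschitz.

\subsection*{Statistics of threshold crossings}

\begin{lemma}\label{lem:pair}
Let $V$ be a centered stationary Gaussian process with unit variance, $R\ge0$, $\lambda>0$ and $\lambda+R''(t)\le L\lambda|t|$. For its upcrossings of any level $x$,
\[
p(t)\le\sqrt{\frac{\lambda}{D(t)}}\;e^{-x^2D(t)/4}\quad\text{where }D(t)>0,\qquad
p(t)\le4L\quad\text{for }0<|t|\le1/L .
\]
If such processes and levels converge, with a common $L$ and with $\lambda$ bounded above and away from zero, their spike counts converge in law and have uniformly integrable squares.
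\end{lemma}

\begin{proof}
The two-point Rice formula for $C^1$ Gaussian processes \cite[Ch.~3]{aw} states, wherever $(V_0,V_t)$ is nondegenerate, that
\[
\nu p(t)=\frac{e^{-x^2/(1+R)}}{2\pi\sqrt{(1+R)D}}\;\E\big[\dot V_0^+\dot V_t^+\mid V_0=V_t=x\big].
\]
Put $Y=(\dot V_0+\dot V_t)/2$. Then $\dot V_0^+\dot V_t^+\le Y^2$. Both $Y$ and $V_t-V_0$ are uncorrelated with $V_0+V_t$, so the conditional mean of $Y$ is zero. Since $1/(1+R)\ge1/2+D/4$,
\[
p(t)\le\frac{\operatorname{Var}(Y\mid V_0,V_t)}{\sqrt{\lambda D}}\;e^{-x^2D/4}.
\]
The conditional variance is at most $\lambda$, which gives the first bound. It is also at most $\operatorname{Var}(Y-(V_t-V_0)/t)\le2L\lambda|t|$. For $|t|\le1/L$ we have $D\ge\lambda t^2/3$, which gives the second bound.

For the last claim, Kolmogorov's criterion gives convergence in law in $C^1$ on bounded intervals. By Bulinskaya's lemma \cite[Ch.~1]{aw}, the limit almost surely has no tangency with the level, so the counts converge in law. On an interval of length $1/L$ their second moments converge, by dominated convergence in the formula above. This gives uniform integrability there, and hence on every bounded interval.
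\end{proof}

Next write $V=h+\eta$, where $h\sim\mathcal N(0,\varrho)$ with $0<\varrho<1$, and $\eta$ is independent of $h$ with spectral measure $\mu$. Atoms of $\mu$ are allowed here. The Rice rate at offset $h$ and mean slope $y$ is
\[
r(h,y)=\frac{e^{-(x-h)^2/(2(1-\varrho))}}{\sqrt{2\pi(1-\varrho)}}\;\E(\dot\eta+y)^+ .
\]
Define
\[
H_n(\omega_1,\dots,\omega_n)=\prod_{j=1}^n(\partial_h+i\omega_j\partial_y)\,r(h,y)\Big|_{y=0}.
\]
The following is a form of the Wiener chaos expansion of level crossings \cite{slud,kl}.

\begin{lemma}\label{lem:chaos}
Let $V$ be as in Lemma~\ref{lem:pair}. Let $\eta'$ be a copy of $\eta$, jointly Gaussian and jointly stationary with it and independent of $h$, with cross-spectral measure $\beta$. The cross-covariance of the spike trains of $h+\eta$ and $h+\eta'$, conditional on $h$ and then averaged over $h$, has spectral measure
\begin{equation}\label{eq:chaos}
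S[\beta](U)=\sum_{n\ge1}\frac1{n!}\int_{\omega_1+\dots+\omega_n\in U}\E|H_n|^2\,d\beta^{\otimes n}.
\end{equation}
There are positive numbers $\chi_0=\E(\partial_hr)^2$, $\chi_1$, $\chi_2$ and $C$, depending continuously on $(\varrho,\lambda,x)$, such that
\begin{equation}\label{eq:kernels}
\E|H_1|^2=\chi_0+\chi_1\omega^2,\qquad
\tfrac12\E|H_2|^2\ge\chi_2,\qquad
\frac{|H_n|^2}{n!}\le C^n\prod_j(1+\omega_j^2).
\end{equation}
In particular,
\begin{equation}\label{eq:Slower}
S[\mu]\ge(\chi_0+\chi_1\omega^2)\,\mu+\chi_2\,\mu*\mu .
\end{equation}
\end{lemma}

\begin{proof}
Fix $h$ and sum a smooth, compactly supported function $f$ over the spike times. This variable is square integrable for almost every $h$, by Lemma~\ref{lem:pair}. If $\eta$ is shifted by a Cameron--Martin function $\psi$, Rice's formula gives it the mean $\int f(t)\,r(h+\psi(t),\dot\psi(t))\,dt$. The Taylor term of degree $n$ in $\psi$ identifies its $n$th chaos kernel as
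\[
\frac{H_n}{n!}\int f(t)\,e^{i(\omega_1+\dots+\omega_n)t}\,dt .
\]
The covariance formula for multiple Wiener integrals now gives Eq.~\ref{eq:chaos}.

The formula for $\E|H_1|^2$ is immediate. The real part of $H_2$ is
\[
r\,\Big[\frac{(x-h)^2}{(1-\varrho)^2}-\frac1{1-\varrho}-\frac{\omega_1\omega_2}\lambda\Big].
\]
Since $h$ is nondegenerate, its mean square has a positive minimum over $\omega_1\omega_2$. Finally, the $j$th derivative of the standard Gaussian density is bounded by $\sqrt{j!}$, which gives the last estimate in Eq.~\ref{eq:kernels}.
\end{proof}

\subsection*{Slow fluctuations limit the frozen input}

A second Gaussian integral gives
\begin{equation}\label{eq:gamma}
\gamma:=\frac{\varrho\chi_0}q=\frac{\varrho^2}{1-\varrho^2}+\frac{x^2\varrho}{(1+\varrho)^2}.
\end{equation}
The next inequality is the counterpart of the stability condition for rate networks \cite{scs,kadmon}. Here it follows from self-consistency.

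\begin{lemma}\label{lem:stable}
In an irregular state there is a continuous $v>0$ with $W(\gamma qv)\le v\,Wq$. In particular, $\min\gamma\le1$.
\end{lemma}

\begin{proof}
The frozen and fluctuating parts of Eq.~\ref{eq:norm} are
\begin{equation}\label{eq:split}
\varrho=A^{-1}Wq,\qquad\mu=A^{-1}|\hat g|^2\,WS[\mu].
\end{equation}
Let $U=[-\delta,\delta]$. Since $\mu$ is symmetric and nonzero, $(\mu*\mu)(U)>0$, and so $\mu(U)>0$ by Eq.~\ref{eq:Slower}. The same inequality shows that $v_\delta=\mu(U)/\varrho$ satisfies
\begin{equation}\label{eq:super}
v_\delta\,Wq\ge|\hat g(\delta)|^2\,W(\gamma qv_\delta).
\end{equation}
The left side is $W$ applied to a nonnegative function. After normalizing that function to mean one, the $v_\delta$ are equicontinuous and bounded above and away from zero. Take a uniform limit $v$ along a sequence $\delta\to0$. Evaluating the resulting inequality at a minimum of $v$ gives $\min\gamma\le1$.
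\end{proof}

\subsection*{The exponent $2/3$}

\subsubsection*{An energy inequality}

The crossing statistics depend on $R'$ and $R''$ as well as $R$, so the potential motion of \cite{scs} is not available. A one-sided version of it is.

\begin{lemma}\label{lem:energy}
Let $P$ be a positive, positive definite measure with an atom of mass at least one at zero and density $p$ elsewhere. Let $R=k*P/Z$ with $R(0)=1$. Suppose that, for some $X\ge1$,
\[
p\le\frac{C_0}{1+XD}\sqrt{\frac\lambda D},\qquad\sup_tD(t)\ge\frac1{C_0}.
\]
Then, with constants depending only on $C_0$,
\[
\lambda\gtrsim\min\{T^{-1},X^{1/3}T^{-4/3}\}\ge T^{-4/3},\qquad D(t)\lesssim\lambda|t|^{4/3}.
\]
\end{lemma}

\begin{proof}
Let $u=e_1*P$. Then
\begin{equation}\label{eq:ode}
T^2D''=u/Z-(1-D),\qquad u(0)/Z=1+\lambda T^2,\qquad u(0)\ge\tfrac12 .
\end{equation}
Fix $t$ with $D(t)>0$ and put $\ell=\sqrt{D(t)/\lambda}$. Since $\sqrt{2D(t)}=\|V_t-V_0\|_2$, the function $\sqrt D$ is Lipschitz with constant $\sqrt{\lambda/2}$. Thus $D(s)\gtrsim D(t)$ for $|s-t|\le\ell$. This interval excludes zero, and on it we use the assumed bound on $p$.

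By Eq.~\ref{eq:mass}, every unit interval has $P$-mass $\lesssim u(0)$. The rest of the line therefore contributes $\lesssim u(0)e^{-\ell}$ to $u(t)$. Together these bounds give $u(t)/Z\le F(D(t))$ for the decreasing function
\[
F(y)=C(1+\lambda T^2)\Big[\frac{\sqrt{\lambda/y}}{1+Xy}+e^{-\sqrt{y/\lambda}}\Big].
\]

Suppose $t>0$ and $D'(t)>0$. Let $t_0\ge0$ be the last zero of $D'$ before $t$. Multiplying Eq.~\ref{eq:ode} by $D'$ and integrating gives
\begin{equation}\label{eq:energy}
0<\tfrac12T^2D'(t)^2\le\int_{D(t_0)}^{D(t)}\big[F(y)-(1-y)\big]\,dy .
\end{equation}
Let $d=1/(2C_0)\le1/2$. We can choose such a $t$ with $d/2\le D(t)\le d$. The average of $F$ over $[D(t_0),D(t)]$ is then at least $1/2$. As $F$ decreases, so is its average over $[0,D(t)]$. Hence
\[
\frac d4\le\int_0^\infty F\lesssim(1+\lambda T^2)\big(\sqrt{\lambda/X}+\lambda\big).
\]
One of the four terms on the right is therefore $\gtrsim1$. Each case gives the stated lower bound on $\lambda$.

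In particular $\lambda T^2\gtrsim1$, so $F(y)\lesssim T^2\lambda^{3/2}y^{-1/2}$. Equation~\ref{eq:energy} gives $D'\lesssim\lambda^{3/4}D^{1/4}$ for $t>0$. Integration gives $D\lesssim\lambda t^{4/3}$.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:scale}}

We first work with $X=1+\min x^2$, and compare it with the stated $X$ at the end. By Eq.~\ref{eq:compare} we may write $\lambda$ for any of the comparable numbers $\lambda_\phi,\bar\lambda$. By Eq.~\ref{eq:rice}, $x^2$ varies around the ring by at most a constant. Lemma~\ref{lem:stable} and Eq.~\ref{eq:gamma} give a position where $\varrho^2\le1/2$ and $x^2\varrho\le4$. Consequently, at every position,
\begin{equation}\label{eq:frozen}
1-\varrho\asymp1,\qquad X\varrho\lesssim1,\qquad q\asymp\nu^2 .
\end{equation}

\emph{Step 1: lower bound on $\lambda$.} By Lemma~\ref{lem:pair} and Eq.~\ref{eq:compare}, the pooled measure $P$ of Eq.~\ref{eq:pool} satisfies the first hypothesis of Lemma~\ref{lem:energy}. The second holds because the time average of $\bar D$ is $1-\bar\varrho$. Thus
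\begin{equation}\label{eq:step1}
\lambda\gtrsim\frac1{TB}\ge T^{-4/3},\qquad D_\phi(t)\lesssim\lambda|t|^{4/3}.
\end{equation}

\emph{Step 2: short lags.} The function $u_\phi=R_\phi-T^2R_\phi''$ is the convolution of $e_1$ with a positive measure, so $u_\phi(t)\ge e^{-|t|}u_\phi(0)$. It follows that
\[
\lambda_\phi+R_\phi''(t)\le(\lambda_\phi+T^{-2})|t|\lesssim\lambda_\phi|t| .
\]
Lemma~\ref{lem:pair} therefore applies with $L\asymp1$. By Eq.~\ref{eq:mass}, every unit interval has $M_\phi$-mass $\lesssim\nu(\phi)$. Hence $u(0)\asymp1$ in Eq.~\ref{eq:ode}, and
\begin{equation}\label{eq:Z}
Z\asymp\frac1{\lambda T^2}.
\end{equation}

\emph{Step 3: spikes must cluster.} Fix a position. Let $t_1=(c_1/(\lambda X))^{3/4}$ for a small constant $c_1$, let $0<t\le t_1$, and put $\ell=\sqrt\lambda\,t^{2/3}$. Then $\ell(1+|x|)\lesssim1$, and $R\ge1/2$ on $[0,t]$.

The process $\xi_s=V_s-R(s)V_0$ is independent of $V_0$ and vanishes at zero. By Eq.~\ref{eq:step1}, $\E(\xi_s-\xi_{s'})^2\lesssim\lambda|s-s'|^{4/3}$. Dudley's bound and Gaussian concentration \cite[Ch.~2]{aw} show that $\zeta=\sup_{[0,t]}|\xi|/\ell$ has uniformly sub-Gaussian tails.

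A spike at $s\in[0,t]$ requires $V_0-x=(xD(s)-\xi_s)/R(s)$, and hence $|V_0-x|\le\Delta:=C\ell(1+\zeta)$. The number $\mathcal N_t$ of spikes in $[0,t]$ thus satisfies
\[
\Pr(\mathcal N_t>0)\le e^{-x^2/2}\,\E\big[\Delta e^{|x|\Delta}\big]\lesssim\ell e^{-x^2/2}\asymp\nu t^{2/3}.
\]
Since $\E\mathcal N_t=\nu t$, the Cauchy--Schwarz inequality gives $\E\mathcal N_t^2\gtrsim\nu t^{4/3}$. Also $\E\mathcal N_t^2\le tM_\phi([-t,t])$. Therefore
\begin{equation}\label{eq:cluster}
M_\phi([-t,t])\gtrsim\nu(\phi)\,t^{1/3},\qquad0<t\le t_1 .
\end{equation}

\emph{Step 4: upper bound on $\lambda$.} We have $k(t)\ge k(0)e^{-|t|/T}$ and $k(0)=1/(2T+2)$. Equation~\ref{eq:step1} gives $t_1\lesssim T$. The atom of $P$ and Eq.~\ref{eq:cluster} then give
\[
Z\gtrsim T^{-1}\max\{1,t_1^{1/3}\}.
\]
By Eq.~\ref{eq:Z}, $\lambda T\lesssim\min\{1,(\lambda X)^{1/4}\}$. Solving for $\lambda$ and using Step 1, we obtain
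\begin{equation}\label{eq:lambda}
\lambda\asymp\frac1{TB},\qquad Z\asymp\frac BT .
\end{equation}

\emph{Step 5: the scaling range.} Let $1\le t\le cT/X$. Then $\lambda\asymp X^{1/3}T^{-4/3}$, and $t\le t_1$ if $c$ is small. Equation~\ref{eq:cluster} gives $\int_0^{t/2}u\gtrsim t^{1/3}$. Integrating Eq.~\ref{eq:ode} twice yields
\[
\bar D(t)\ge c_2\lambda t^{4/3}-\frac{t^2}{2T^2}.
\]
For small $c$ the second term is at most half the first, because $\lambda\gtrsim T^{-4/3}$ and $t\le cT$. With Step 1, this proves the first half of Eq.~\ref{eq:fractal}. Lemma~\ref{lem:pair} now gives $p_\phi(s)\lesssim s^{-2/3}$ for $1\le s\le t$. Together with Steps 2 and 3, this proves the second half.

\emph{Step 6: rates and heterogeneity.} We have $A\asymp\bar\nu Z$. The formulas for $\nu_m$ and $\sigma_V^2$ follow from Eqs.~\ref{eq:frozen} and \ref{eq:lambda}, as does
\[
\varrho=Wq/A\asymp\bar\nu T/B\asymp\bar\nu\lambda T^2 .
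\]
Equations~\ref{eq:q} and \ref{eq:frozen} give $q/\nu^2-1\asymp\varrho^2+x^2\varrho$. If $x^2\ge1$, this is $\asymp X\varrho$. If $x^2<1$, then $X\asymp1$ and $\varrho\asymp\lambda^{3/2}T^2\gtrsim1$, so the same conclusion holds. This proves Eq.~\ref{eq:main}.

Finally, Eqs.~\ref{eq:rice} and \ref{eq:lambda} give
\[
\bar\nu\tau_*\asymp\min\{X,T\}^{1/6}e^{-X/2}.
\]
Hence $\bar\nu\tau_*\lesssim1$ and $X\asymp\log(e+1/(\bar\nu\tau_*))$. Replacing one version of $X$ by the other changes only the constants. \qed

\subsection*{Construction of an irregular state}

A direct fixed-point argument could return a periodic solution. To prove Theorem~\ref{thm:exist}, we first force the correlations to decay. We then show that no spectral line can appear when this constraint is removed.

In case (a) the function $x$ is given. In case (b) we set
\begin{equation}\label{eq:rule}
x=\Big[2\max\Big\{0,\log\frac{\sqrt\lambda}{2\pi\nu^\circ}\Big\}\Big]^{1/2}.
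\end{equation}

\subsubsection*{A damped problem}

Let $0<\varepsilon\le1/(2T)$ and $k_0=k/k(0)$. Let $\mathcal C_\varepsilon$ be the set of jointly continuous families $R_\phi(t)\ge0$ such that:
\begin{itemize}
\item $R_\phi(0)=1$, and $R_\phi-\varepsilon k_0$ is positive definite;
\item $R_\phi''$ is bounded by $C_1$ and is $C_1$-Lipschitz;
\item $|R_\phi(t)-\varrho_\phi|\le C_1e^{-\varepsilon|t|}$ for some number $\varrho_\phi$.
\end{itemize}
This set is convex and closed under locally uniform convergence. On it, $\lambda\ge\varepsilon/T$ and $\varrho\le1-\varepsilon$, and both depend continuously on $R$. Given $R$, compute $x$, $M$ and $q$, and define
\begin{equation}\label{eq:map}
\begin{gathered}
M^\varepsilon=q\,dt+e^{-\varepsilon|t|}(M-q\,dt),\qquad A=W[(k*M^\varepsilon)(0)],\\
\Phi(R)=\varepsilon k_0+(1-\varepsilon)A^{-1}W(k*M^\varepsilon).
\end{gathered}
\end{equation}

The measure $M^\varepsilon$ is positive. It is also positive definite, because $M-q\,dt$ is an averaged conditional covariance. By Eq.~\ref{eq:mass}, both $q$ and the $M$-mass of any unit interval are at most $C(T)\,(k*M^\varepsilon)(0)$. The function $k$ and its first three derivatives are bounded by $C(T)e^{-3|t|/(4T)}$. Hence $\Phi$ maps $\mathcal C_\varepsilon$ into itself for a constant $C_1$ that depends only on $T$.

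The map $\Phi$ is continuous by Lemma~\ref{lem:pair}. Its image is equicontinuous in $\phi$, uniformly in $t$ and $\varepsilon$, since $w$ is continuous and positive. The Schauder--Tychonoff theorem gives a fixed point $R^\varepsilon$.

\subsubsection*{Removing the damping}

At a fixed point, $\varrho=(1-\varepsilon)A^{-1}Wq$. The damping convolves $S[\mu]$ with a Cauchy density of width $\varepsilon$. For $U=[-1/T,1/T]$, this keeps at least a third of the mass $S[\mu](U)$ inside $U$. Also $|\hat g|^2\ge1/4$ on $U$, and $\mu(U)>0$. Thus Eq.~\ref{eq:super} holds with $1/12$ in place of $|\hat g(\delta)|^2$, and $\min\gamma\le12$.

Define $\bar R$ by replacing $W$ with $\langle\cdot\rangle$ in Eq.~\ref{eq:map}. Equation~\ref{eq:compare} still holds, so $1-\varrho\gtrsim1$ everywhere. Moreover $\bar R=k*P/Z$, where $P$ is $\langle M^\varepsilon\rangle/\bar\nu$ plus an additional atom at zero.

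The density of $M^\varepsilon/\nu$ lies between $p$ and $q/\nu$. By Eqs.~\ref{eq:rice} and \ref{eq:q},
\[
q/\nu\le\sqrt{\lambda/(1-\varrho)}\lesssim\sqrt{\lambda/D}.
\]
Lemma~\ref{lem:energy} therefore applies with $X=1$, and gives
\begin{equation}\label{eq:uniform}
\lambda\gtrsim T^{-4/3}=\tau_*^{-2}.
\end{equation}
The constant depends only on $\max w/\min w$.

Along a sequence $\varepsilon\to0$, the functions $R^\varepsilon$ and their first two derivatives converge locally uniformly, and $\varrho$ and $x$ converge uniformly. By Lemma~\ref{lem:pair} and Eq.~\ref{eq:mass}, the limit satisfies Eqs.~\ref{eq:norm} and \ref{eq:split}, where $\mu$ is the spectral measure of $\Gamma=R-\varrho$. It has $0<\varrho<1$. In case (b), Eq.~\ref{eq:uniform} makes the logarithm in Eq.~\ref{eq:rule} positive when $\tau_*\max\nu^\circ$ is small enough. Then $\nu=\nu^\circ$.

\subsubsection*{Absence of spectral lines}

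It remains to prove that $\mu$ has no atoms. Constants may now depend on the limiting state. Suppose that there are atoms. By Eq.~\ref{eq:split}, the measures $\mu_\phi$ are mutually comparable, so they share one set of atoms $\Omega$. Since $\mu$ is symmetric, $\mu*\mu$ has an atom at zero. Equation~\ref{eq:Slower} then gives $0\in\Omega$.

Let $\Gamma^\varepsilon=R^\varepsilon-\varrho^\varepsilon$, which tends to zero at large lags. The sets
\[
\{\Gamma^\varepsilon(t+\cdot):t\ge0\}\cup\{0\}
\]
are compact and connected. They lie in one compact metric space of functions of $(\phi,t)$. A subsequence converges in the Hausdorff metric to a compact \emph{connected} set $\mathcal K$ containing both $\Gamma$ and $0$.

Let $b=\lim\Gamma^\varepsilon(t_\varepsilon+\cdot)$ belong to $\mathcal K$. At each position, the pairs $(\eta^\varepsilon,\eta^\varepsilon(t_\varepsilon+\cdot))$ converge to two jointly stationary copies of $\eta$ with cross-covariance $b$. Hence the spectral measure $\beta$ of $b$ satisfies $|\beta|\le\mu$. Shift Eq.~\ref{eq:map} by $t_\varepsilon$ and pass to the limit, using the uniform integrability in Lemma~\ref{lem:pair}. Lemma~\ref{lem:chaos} gives
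\begin{equation}\label{eq:replica}
\beta=s\,A^{-1}|\hat g|^2\,WS[\beta],
\end{equation}
where $s\in[0,1]$ is a limit point of $e^{-\varepsilon t_\varepsilon}$.

Measure the strength of the spectral lines of $b$ by
\[
\Lambda(b)=\sum_{\omega\in\Omega}(1+\omega^2)\max_\phi|\beta_\phi(\{\omega\})| .
\]
Each $\beta_\phi(\{\omega\})$ is the limit of time averages of $b_\phi(t)e^{-i\omega t}$. Since $|\beta_\phi|\lesssim\mu_0$, this limit is uniform over $\phi$ and $\mathcal K$, and the series converges uniformly. Thus $\Lambda$ is continuous on $\mathcal K$. It vanishes at $0$ and is positive at $\Gamma$, so it takes arbitrarily small positive values. We now show that this is impossible.

Let $z(\omega)$ be the ring average of the modulus of the atom at $\omega$ contributed by the terms $n\ge2$ of $S[\beta]$. Only tuples of atoms contribute to an atom in Eq.~\ref{eq:chaos}. For small $\Lambda=\Lambda(b)$, Eq.~\ref{eq:kernels} therefore gives
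\[
\sum_\omega z(\omega)\le\sum_{n\ge2}(C\Lambda)^n\lesssim\Lambda^2 .
\]

Fix $\omega\in\Omega$. Put $a(\phi)=|\beta_\phi(\{\omega\})|$ and $a_0(\phi)=\mu_\phi(\{\omega\})$, and define the positive operator
\[
L_\omega f=A^{-1}|\hat g(\omega)|^2\,W[(\chi_0+\chi_1\omega^2)f].
\]
We have $(\mu*\mu)(\{\omega\})\ge\mu(\{0\})\,a_0$. Equations~\ref{eq:replica}, \ref{eq:split} and \ref{eq:Slower} thus give
\[
a\le L_\omega a+C|\hat g(\omega)|^2z(\omega),\qquad
L_\omega a_0\le\big(1-c|\hat g(\omega)|^2\big)a_0,
\]
with $c,C>0$ independent of $\omega$. Evaluate the first inequality at a maximum of $a/a_0$ and use the second. Since $\max a_0\lesssim\min a_0$, we obtain $\max a\lesssim z(\omega)$.

For large $|\omega|$, the operator $L_\omega$ has supremum norm at most $1/2$. The first inequality then gives the stronger bound $\max a\lesssim|\hat g(\omega)|^2z(\omega)$. Hence $(1+\omega^2)\max a\lesssim z(\omega)$ for every $\omega\in\Omega$.

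Summing over $\omega$ gives $\Lambda\lesssim\Lambda^2$, which excludes small positive values of $\Lambda$. So $\mu$ has no atoms, and Theorem~\ref{thm:exist} is proved. \qed

\subsection*{The law of entire tuning curves}

Rotating a state gives a state for every stimulus $\theta$. The same synapses serve all stimuli, so the frozen inputs $h(\theta)$ of one neuron are jointly Gaussian. As in \cite{vvs05}, their covariance obeys, in the original units,
\begin{equation}\label{eq:tuning}
\E[h(\theta)h(\theta')]=J_0^2\,W\,\E[r(\theta)r(\theta')] .
\end{equation}
The treatment of these correlations is left open in \cite{stw}.

\begin{theorem}\label{thm:tuning}
For every irregular state, exactly one family of centered Gaussian processes $h(\theta)$ has the variances prescribed by the state and satisfies Eq.~\ref{eq:tuning}. Iteration of that equation converges to its covariance. With Eq.~\ref{eq:fi}, this determines the law of the whole tuning curve at each position.
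\end{theorem}

\begin{proof}
Fix $\theta,\theta'$ and mark quantities for $\theta'$ with a prime. Let $a_n$ be the orthonormal Hermite coefficients of $r$ as a function of the standardized $h$. Then $\sum a_n^2=q$ and $\sum na_n^2=\gamma q$. The correlation coefficient $\rho(\phi)$ of the two inputs must be a fixed point of
\[
\mathcal T\rho=\frac{W\big(\sum_na_na_n'\rho^n\big)}{\sqrt{Wq\;Wq'}} .
\]
This map sends $[-1,1]$-valued functions into an equicontinuous set of such functions.

Take $v,v'$ from Lemma~\ref{lem:stable} and use the norm $\|f\|=\max|f|/\sqrt{vv'}$. If $\|\rho-\tilde\rho\|=d>0$, then at every position
\[
\sum_n|a_na_n'|\,|\rho^n-\tilde\rho^n|<d\sqrt{\gamma qv}\,\sqrt{\gamma'q'v'} .
\]
The weak inequality follows from Cauchy--Schwarz. Strictness is clear where $\rho=\tilde\rho$. Elsewhere $|\rho^n-\tilde\rho^n|<n|\rho-\tilde\rho|$ for $n\ge2$. If all terms with $n\ge2$ vanish, we use instead that $a_1^2<\gamma q$, because $r$ is not affine in $h$.

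Applying $W$, Cauchy--Schwarz and Lemma~\ref{lem:stable} gives $\|\mathcal T\rho-\mathcal T\tilde\rho\|<d$. A map of a compact metric space that strictly decreases distances has a unique fixed point, which attracts every orbit \cite{edelstein}. The iterates starting from $\rho\equiv1$ are correlation kernels in $(\theta,\theta')$. So is their limit, which therefore defines the Gaussian process.
\end{proof}

\section*{Discussion}

We have shown that the exact mean-field equations of a noiseless Gauss--Rice ring have irregular solutions at every normalized distance to threshold. In all irregular solutions with bounded modulation depth, the orders of the peak rate, voltage variance and heterogeneity are given by Eq.~\ref{eq:main}. For comparable time constants, as in the examples of \cite{stw}, Eq.~\ref{eq:poisson} has the right order. For well separated time constants it does not, and the predicted trend of heterogeneity with fast synapses is reversed.

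This matters for circuit inference. The exact rate distribution has the same functional form as the approximate one, by Eq.~\ref{eq:fi}, so a good fit does not validate the approximation. What changes is the map from fitted parameters to time constants. At bounded distance to threshold, Theorem~\ref{thm:scale} gives $\nu_m\asymp1/\tau_*$ and $\sigma_V^2\asymp J_0^2\bar\nu/\tau_*$. The two distinct times in Eq.~\ref{eq:poisson} are then both replaced, in order of magnitude, by the single time $\tau_*$. The clusters responsible for this rely on the absence of a reset, and we do not claim the same exponents for neurons that have one.

Several questions remain. We have not proved that the irregular state is unique or dynamically stable. The absence of spectral lines gives decay of correlations in the mean square over lags, but no pointwise rate. The constants in Theorem~\ref{thm:scale} are not computed, so quantitative inference will require a numerical solution of Eq.~\ref{eq:state}. Theorem~\ref{thm:tuning} then supplies the joint law of the responses to all stimuli.

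\end{document}
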